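\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{^{\intercal}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Lifting without separability and the approximation threshold\\ for sparse bilinear covering sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convexification of one bilinear constraint over a box when its products share variables. We first develop sequence-independent lifting for such constraints, with coefficients of any sign and variables fixed at their bounds. The lifted terms are explicit and second-order cone representable. They depend on the seed inequality through two numbers, both determined by binary points. We then consider covering constraints, whose coefficients are nonnegative. Suppose that the constraint is bipartite and that each variable on one side occurs in at most $k\ge 2$ terms. We show that an explicit family of lifted inequalities approximates the convex hull within a factor $k$, and that at any given point a single member of the family has to be tested. Our main result is that $k$ is the exact threshold. For fixed $k\ge2$ and $\varepsilon>0$, there are such constraints with $N$ variables and $0/1$ coefficients for which every semidefinite relaxation with factor $(1-\varepsilon)k$ has size $N^{\Omega(\sqrt{\log N})}$. Factor $k$ is attained in polynomial size whenever the data are polynomially bounded integers. The lower bound uses no complexity assumption.
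\end{abstract}

\section{Introduction}

\subsection{Cutting planes from a single non-convex constraint}

Lifting turns a \textit{seed inequality}, valid when some variables are fixed, into an inequality valid for the whole set. In integer programming it is practical because one subadditive bound on the \textit{lifting function} supplies all the new coefficients at once \cite{Wolsey,GNS}. Nonlinear versions of the technique appear in \cite{RT,AN,CRT}.

Gu, Dey and Richard \cite{GDR} lifted convex seeds for a continuous bipartite bilinear constraint with bounds. They proved that finite lifting coefficients exist when variables are fixed at bounds. For \textit{separable} constraints $\sum_i a_ix_iy_i\ge d$, they obtained sequence-independent lifting in closed form. They also proved that their seed approximates the convex hull within a factor $4$ when the $a_i$ form a minimal cover of $d$. The resulting cuts are computationally effective \cite{GDR2}. Sequence-independent lifting for non-separable constraints is posed as an open direction in \cite[Section 3]{GDR}.

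The convex hull of a non-separable constraint over a box is second-order cone representable, but the known descriptions have exponential size \cite{DSW,SD}. Explicit hulls are available for special structures, such as separable covering constraints without upper bounds \cite{TRC}, one bounded product \cite{ABP}, and individually bounded products with a common variable \cite{OY}. On the binary side, the quadratic knapsack problem has approximation schemes on graphs that exclude a fixed minor \cite{PS}, and densest subgraph has large gaps in the sum-of-squares hierarchy \cite{BCGVZ}.

\subsection{Goal of this paper}

We ask what is lost when products are allowed to share variables. Can lifting still be carried out in closed form? How strong are the cuts? Could another relaxation of manageable size be stronger? We answer the first question for every bilinear constraint. We answer the other two, with matching constants, for bipartite covering constraints that are sparse on one side.

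\subsection{Main contributions}

\begin{itemize}
\item \textit{Binary points control the lifting function.} Consider a multilinear constraint, a convex seed inequality, and a fixing at bounds. A candidate upper bound on the lifting function that is nondecreasing, zero at the origin, and concave on each side of the origin only has to be checked at binary points. This extends the existence theorem of \cite{GDR} to every degree, with explicit coefficients.
\item \textit{Lifting without separability.} For every bilinear constraint, bipartite or not, we give closed-form sequence-independent lifted terms.
\item \textit{Strength.} For nonnegative coefficients we obtain \textit{star cover inequalities}. They approximate the convex hull within a factor $k$ if the constraint is bipartite and each variable on one side occurs in at most $k\ge2$ terms. The factor is $k+2$ if the graph of products has arboricity at most $k$.
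\item \textit{Optimality.} For each fixed $k\ge2$, no polynomial-size linear, second-order cone or semidefinite relaxation guarantees a factor below $k$ on the first of these classes. This holds even if the relaxation is tailored to the constraint.
\end{itemize}

\paragraph{Notation and organization of the paper}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Minima and maxima of vectors are componentwise. A function is \textit{multilinear} if it is affine in each variable, and \textit{bilinear} if it is multilinear of degree at most two. Section~\ref{sec:main} states the results, Section~\ref{sec:future} lists remaining questions, and Sections~\ref{sec:p1}--\ref{sec:p4} contain the proofs.

\section{Main results}\label{sec:main}

Two examples show the kind of inequalities that we obtain.

\begin{example}
In \cite[Example 1]{GDR}, the constraint is $x_1x_2+2x_1x_3\ge1$ over $[0,1]^3$, the fixing is $x_3=0$, and the seed is $\sqrt{x_1x_2}\ge1$. Solving a non-convex problem gives $\sqrt{x_1x_2}+2x_3\ge1$. Our results only use the fact that every binary point violating the seed misses both the seed and the restricted constraint by exactly $1$. From this, Theorem~\ref{thm:lift} gives
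\[
\sqrt{x_1x_2}+\min\{1,\ 2x_1,\ 2x_3,\ \sqrt{2x_1x_3}\}\ge1 .
\]
This inequality implies the previous one and also cuts off $(0,0,\frac12)$.
\end{example}

\begin{example}
Minimize the sum of all variables subject to $y_1(x_1+x_2)+y_2(x_2+x_3)\ge d$ over $[0,1]^5$, where $0<d\le1$. The optimal value is $2\sqrt d$. The McCormick relaxation \cite{Mc} contains the point with all coordinates equal to $d/4$, so its ratio is unbounded as $d\downarrow0$. The star cover inequality of the origin implies $\sqrt{y_1(x_1+x_2)}+\sqrt{y_2(x_2+x_3)}\ge\sqrt d$, which restores the order $\sqrt d$.
\end{example}

\subsection{Binary points control the lifting function}

Let $f$ be multilinear and let
\[
S=\{z\in[0,1]^n \mid f(z)\ge d\}.
\]
Partition $[n]$ into $C$ and $J$, fix $z_J=\tilde z_J\in\{0,1\}^J$, and put $f_0(z_C)=f(z_C,\tilde z_J)$. A \textit{seed} is an inequality $h(z_C)\ge0$, with $h:[0,1]^C\to\R$ concave, that holds whenever $f_0(z_C)\ge d$. We allow the restriction to be empty. The lifting function is
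\[
\phi(\delta)=\sup\{-h(z_C)\mid z_C\in[0,1]^C,\ f_0(z_C)\ge d-\delta\}.
\]

\begin{theorem}\label{thm:binary}
Let $\psi:\R\to\R$ be nondecreasing, concave on $(-\infty,0]$ and concave on $[0,\infty)$, with $\psi(0)=0$. Then $\phi\le\psi$ if and only if
\[
h(v)+\psi(d-f_0(v))\ge0\qquad\text{for all } v\in\{0,1\}^C .
\]
\end{theorem}

The proof moves one coordinate at a time, as in the theory of edge-concave functions \cite{Tardella}, and stops when the constraint becomes tight. The two-slope function of \cite[Theorem 5]{GDR} satisfies the assumptions on $\psi$.

If no binary point violates the seed, then the seed holds on the whole box and there is nothing to lift. We exclude this case and define
\begin{equation}\label{eq:params}
\mu=\max_{v:\,h(v)<0}\,(-h(v)),\qquad \lambda=\max_{v:\,h(v)<0}\ \frac{-h(v)}{d-f_0(v)},\qquad \rho=\frac{\mu}{\lambda},
\end{equation}
where $v$ ranges over $\{0,1\}^C$. The denominators are positive because the seed is valid. Computing $\mu$ and $\lambda$ is a binary problem in the seed variables, and any upper bounds on them may be used instead.

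\subsection{Sequence-independent lifting without separability}

For $j\in J$ let $\hat z_j=|z_j-\tilde z_j|$, which equals $z_j$ or $1-z_j$. Expanding $f$ in these variables, and assigning each monomial that contains a fixed variable to one such variable, gives
\begin{equation}\label{eq:decomp}
f(z)=f_0(z_C)+\sum_{j\in J}\hat z_j\,L_j(z),
\end{equation}
where $L_j$ is multilinear and does not depend on $z_j$. If $f$ is bilinear, then each $L_j$ is affine.

For an affine function $L(z)=b+\sum_i\alpha_iz_i$, the McCormick overestimator of $tL(z)$ is
\[
\Phi_L(z,t)=bt+\sum_{\alpha_i>0}\alpha_i\min\{z_i,t\}+\sum_{\alpha_i<0}\alpha_i(z_i+t-1)_+ .
\]
For $\rho>0$ and $(z,y)\in[0,1]^{n+1}$, define
\begin{equation}\label{eq:gamma}
\gamma_{L,\rho}(z,y)=\max\bigl\{u \bigm| u\in[0,1],\ t\in[0,y],\ \ \rho u\le\Phi_L(z,t),\ \ \rho u^2\le t\,\Phi_L(z,u)\bigr\}.
\end{equation}

\begin{proposition}\label{prop:env}
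The function $\gamma_{L,\rho}$ is the concave envelope of $\min\{1,(yL(z))_+/\rho\}$ over $[0,1]^{n+1}$. It vanishes when $y=0$. Its hypograph is representable with one rotated second-order cone and a number of linear inequalities that is linear in the number of terms of $L$, apart from the variable bounds.
\end{proposition}

For a single product, $L=ax$ with $a>0$, formula \eqref{eq:gamma} becomes $\min\{1,\ ax/\rho,\ ay/\rho,\ \sqrt{axy/\rho}\}$. This case is closely related to the hulls in \cite{ABP}.

\begin{theorem}\label{thm:lift}
Let $h(z_C)\ge0$ be a seed, let $\mu,\lambda,\rho$ be as in \eqref{eq:params}, and fix any decomposition \eqref{eq:decomp}.
\begin{enumerate}
\item[(i)] If $\bar L_j\ge0$ is an upper bound on $L_j$ over the box, then $h(z_C)+\lambda\sum_{j\in J}\bar L_j\hat z_j\ge0$ is valid for $S$.
\item[(ii)] If every $L_j$ is affine, then
\begin{equation}\label{eq:lifted}
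h(z_C)+\mu\sum_{j\in J}\gamma_{L_j,\rho}(z,\hat z_j)\ge0
\end{equation}
is a valid convex inequality for $S$, and it reduces to the seed when $z_J=\tilde z_J$.
\end{enumerate}
\end{theorem}

Part (i) contains \cite[Theorem 1]{GDR}. In part (ii), the term of a variable depends only on $L_j$, $\mu$ and $\rho$, and not on the terms given to other variables. We do not claim that \eqref{eq:lifted} dominates the inequalities that \cite{GDR} derives for separable constraints.

\subsection{Star cover inequalities and their strength}

\begin{definition}
The set $S$ is a \textit{bilinear covering set} if it is nonempty, $d>0$, and
\[
f(z)=\sum_{i\in[n]}a_iz_i+\sum_{\{i,j\}\in E}Q_{ij}z_iz_j
\]
for a simple graph $([n],E)$, with $a_i\ge0$ and $Q_{ij}=Q_{ji}>0$. It is \textit{$k$-sparse} if the variables split as $z=(x,y)$ so that every product has the form $x_iy_j$ and every $x_i$ occurs in at most $k$ nonzero terms of $f$. The $y$-variables may occur in any number of terms.
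\end{definition}

\begin{definition}
A convex set $K\supseteq S$ has \textit{ratio at most $\theta$} if $\min_{z\in S}c\tr z\le\theta\inf_{z\in K}c\tr z$ for all $c\ge0$.
\end{definition}

Fix an orientation of $E$. We write $i\to j$ for an arc, and call $j$ a \textit{head} if some arc enters it. For $v\in\{0,1\}^n$ put
\[
\rho_v=d-f(v),\qquad L^v_j(z)=a_j+\sum_{i:\,i\to j}Q_{ij}z_i+\sum_{i:\,j\to i}Q_{ij}v_i .
\]
Applying $z_iz_j-v_iv_j=(z_j-v_j)z_i+(z_i-v_i)v_j$ to each arc $i\to j$ gives
\begin{equation}\label{eq:identity}
f(z)=f(v)+\sum_{j\in[n]}(z_j-v_j)L^v_j(z).
\end{equation}
Suppose that $\rho_v>0$ and fix all variables at $v$. The restriction is empty, so $h\equiv-1$ is a seed, with $\mu=1$ and $\rho=\rho_v$. Use \eqref{eq:identity} as the decomposition. A variable with $v_j=1$ has $L_j=-L^v_j\le0$ on the box, so its lifted term is zero. Theorem~\ref{thm:lift} therefore yields the valid \textit{star cover inequality}
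\begin{equation}\label{eq:star}
\sum_{j:\,v_j=0}\gamma_{L^v_j,\rho_v}(z,z_j)\ge1 .
\end{equation}
Let $R$ be the set of points of $[0,1]^n$ that satisfy \eqref{eq:star} for all binary $v$ with $\rho_v>0$.

\begin{theorem}\label{thm:strength}
Let $S$ be a bilinear covering set with an orientation, and let $\theta\ge2$. Assume that every head has out-degree at most $\theta-2$ and that every other variable occurs in at most $\theta$ terms. Given $z\in[0,1]^n$, let $v$ be the indicator vector of $\{i\mid\theta z_i\ge1\}$. If $\rho_v\le0$, or if $z$ satisfies \eqref{eq:star} for this $v$, then
\[
\min\{\mathbf 1,\theta z\}\in\conv(S).
\]
In particular, $(\theta R)\cap[0,1]^n\subseteq\conv(S)\subseteq R$, and $R$ has ratio at most $\theta$.
\end{theorem}

For a $k$-sparse set we always orient the edges from $x$ to $y$, which gives $\theta=\max\{k,2\}$. In particular, the family \eqref{eq:star} has ratio at most $2$ on every separable covering set, whether or not its coefficients form a minimal cover. If $E$ is a union of $k$ forests, orienting each tree towards a root gives $\theta=k+2$.

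The family is exponentially large, but Theorem~\ref{thm:strength} names the one member to test. Since $L^v_j$ has nonnegative coefficients, $t=y$ is optimal in \eqref{eq:gamma}, and $u$ is found by sorting and solving one quadratic equation. The test thus takes $O(n+|E|\log n)$ arithmetic operations and square roots. The choice of $v$ follows the treatment of knapsack-cover inequalities in \cite{CFLP}. The rounding step in the proof is related to analyses of flow cover inequalities \cite{LLS,CS}.

\begin{remark}
Signs matter for strength, although they do not matter for lifting. Given a digraph with arc set $\mathcal A$, the constraint $\sum_{(i,j)\in\mathcal A}x_{ij}(y_i-y_j)\ge d$ is feasible over the unit box exactly when there is a directed cut with at least $d$ arcs. With mixed signs, feasibility is therefore NP-hard even if each $x$-variable occurs in two terms.
\end{remark}

\subsection{The factor $k$ cannot be improved}

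A set has a \textit{semidefinite formulation of size $r$} if it is an affine image of the solution set of a linear matrix inequality of order $r$. This covers linear programs with $r$ inequalities and second-order cone programs whose cones have total dimension $r$. When the data are small integers, all star cover inequalities can be enforced by a small formulation.

\begin{proposition}\label{prop:compact}
Let $S$ be a $k$-sparse bilinear covering set with $N$ variables, integer coefficients and integer $d$. There is a set $K$ with $\conv(S)\subseteq K\subseteq R$ that has a second-order cone formulation of size $O(kNd^2)$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Fix an integer $k\ge2$ and $\varepsilon\in(0,1)$. For infinitely many $N$, there is a $k$-sparse bilinear covering set $S$ with $N$ variables, $0/1$ coefficients and integer $d\le N$ that has the following property. If $K\supseteq S$ has ratio at most $(1-\varepsilon)k$, then every semidefinite formulation of $K$ has size $N^{\Omega(\sqrt{\log N})}$.
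\end{theorem}

\begin{corollary}
Fix an integer $k\ge2$. On $k$-sparse bilinear covering sets with $0/1$ coefficients and integer $d$, the best constant ratio achievable by polynomial-size semidefinite formulations is exactly $k$. The supremum of the ratio of $R$ over $k$-sparse bilinear covering sets is also exactly $k$.
\end{corollary}

\begin{proof}
With $0/1$ coefficients, nonemptiness gives $d\le kN$. The set $K$ of Proposition~\ref{prop:compact} then has polynomial size, and it has ratio at most $k$ by Theorem~\ref{thm:strength}. Theorem~\ref{thm:lower} excludes every smaller constant. Since $K\subseteq R$, it also excludes a smaller constant for $R$.
\end{proof}

The sets in Theorem~\ref{thm:lower} are explicit. They record the incidences between points and $k$-term progressions in a vector space over a finite field. Two points determine a progression. For a random objective, this keeps a cheap solution from collecting more than about one unit of $f$ per unit of $x$-cost. A subspace, in contrast, contains many whole progressions, each worth $k$ units. We show that a small formulation cannot rule out a subspace in which the selected progressions are all cheap.

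For this last step we adapt the method of Lee, Raghavendra and Steurer \cite{LRS}: replace the semidefinite factors by a low-degree square, and then reduce the degree by a random restriction. Our test function is a truncated likelihood ratio, as in pseudo-calibration \cite{BHKKMP}. Recent work \cite{KL,PP} proves exponential or nearly exponential size bounds for constraint satisfaction and other combinatorial problems. Our proof does not use these results.

\section{Future directions}\label{sec:future}

A $k$-sparse set has a graph of arboricity at most $k$. For graphs of arboricity at most $k\ge2$, the worst-case ratio of the star cover inequalities therefore lies between $k$ and $k+2$, with the orientations used above, and we have not determined it. In our hard sets the $y$-variables occur in many terms, so a better ratio may be possible when both sides are sparse. Theorem~\ref{thm:lower} concerns the size of formulations and not the running time of algorithms, and its quasi-polynomial bound may be far from the truth. Finally, we have not tested the inequalities numerically. A natural first experiment is to compare the separation rule of Theorem~\ref{thm:strength} with the heuristic of \cite{GDR2}.

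\section{Proof of Theorem~\ref{thm:binary}}\label{sec:p1}

The condition is necessary because $-h(v)\le\phi(d-f_0(v))$.

For sufficiency, let $G(z)=h(z)+\psi(d-f_0(z))$ for $z\in[0,1]^C$. We prove that $G(z)\ge0$ by induction on the number of fractional coordinates of $z$. Binary points are covered by the hypothesis. At any point with $f_0=d$ we have $G=h\ge0$.

Now let $f_0(z)\ne d$ and let $z_i$ be fractional. On the segment obtained by varying $z_i$ over $[0,1]$, the function $d-f_0$ is affine. Let $I$ be the closed subsegment on which it is zero or has the same sign as at $z$. Then $G$ is concave on $I$. Each endpoint of $I$ either satisfies $f_0=d$ or has fewer fractional coordinates than $z$. Hence $G\ge0$ at both endpoints, and so $G(z)\ge0$.

Finally, if $f_0(z)\ge d-\delta$, then $-h(z)\le\psi(d-f_0(z))\le\psi(\delta)$. \qed

\section{Proofs of Proposition~\ref{prop:env} and Theorem~\ref{thm:lift}}

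The following lemma is used again in Section~\ref{sec:p3}.

\begin{lemma}\label{lem:point}
Let $(u,t)$ be feasible in \eqref{eq:gamma} with $u>0$, and let $p=\max\{u,t\}$. Put $z'_i=\min\{z_i,p\}/p$ if $\alpha_i\ge0$, and $z'_i=(z_i+p-1)_+/p$ otherwise. Then $z'\in[0,1]^n$ and
\[
\frac tp\,L(z')\ge\rho\,\frac up .
\]
\end{lemma}

\begin{proof}
The bounds on $z'$ are clear, and $pL(z')=\Phi_L(z,p)$. If $p=t$, the claim is the constraint $\rho u\le\Phi_L(z,t)$. If $p=u$, it is the constraint $\rho u^2\le t\Phi_L(z,u)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:env}]
Let $g(z,y)=\min\{1,(yL(z))_+/\rho\}$. On the box, $\Phi_L$ is concave and piecewise linear, $\Phi_L(z,t)\ge tL(z)$, and $\Phi_L(z,0)=0$. Thus $u=t=0$ is always feasible in \eqref{eq:gamma}, and $t=0$ forces $u=0$. This gives $\gamma_{L,\rho}\ge0$ and $\gamma_{L,\rho}(z,0)=0$. It also shows that $\Phi_L(z,u)\ge0$ at every feasible pair.

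The last constraint in \eqref{eq:gamma} may therefore be replaced by $\rho u^2\le tw$ and $0\le w\le\Phi_L(z,u)$, with a new variable $w$. The resulting system is convex in all its variables. This proves concavity and the claim on representability.

Next, $\gamma_{L,\rho}\ge g$. This is clear where $g=0$. Elsewhere take $u=g(z,y)$ and $t=y$. Then $\rho u\le yL(z)\le\Phi_L(z,y)$ and $\rho u^2\le y\,uL(z)\le y\,\Phi_L(z,u)$.

Finally, let $\bar g\ge g$ be concave, and let $(u,t)$ be feasible at $(z,y)$ with $u>0$. Take $p$ and $z'$ from Lemma~\ref{lem:point}, and put $y'=\min\{y,p\}/p\ge t/p$. The lemma gives $g(z',y')\ge u/p$. Every coordinate of $(z,y)-p(z',y')$ lies in $[0,1-p]$. Hence $(z,y)=p(z',y')+(1-p)(z'',y'')$ for a point $(z'',y'')$ of the box. Since $\bar g\ge g\ge0$, we obtain $\bar g(z,y)\ge p\,g(z',y')\ge u$. Thus $\bar g\ge\gamma_{L,\rho}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
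Let $\psi(\delta)=\min\{\mu,\lambda\delta_+\}=\mu\min\{1,\delta_+/\rho\}$. By \eqref{eq:params} and Theorem~\ref{thm:binary}, $\phi\le\psi$. Moreover, $\psi$ is subadditive on $\R$. If $z\in S$, then \eqref{eq:decomp} gives $f_0(z_C)\ge d-\sum_j\hat z_jL_j(z)$. Therefore
\[
-h(z_C)\le\psi\Bigl(\sum_{j\in J}\hat z_jL_j(z)\Bigr)\le\sum_{j\in J}\psi\bigl(\hat z_jL_j(z)\bigr).
\]
The $j$th summand is at most $\lambda\bar L_j\hat z_j$, which proves (i). If $L_j$ is affine, Proposition~\ref{prop:env} bounds the summand by the concave function $\mu\gamma_{L_j,\rho}(z,\hat z_j)$, which vanishes when $\hat z_j=0$. This proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:strength}}\label{sec:p3}

Let $\bar z=\min\{\mathbf 1,\theta z\}$. If $\rho_v\le0$, then $v\in S$ and $\bar z\ge v$, so $\bar z\in S$. Assume from now on that $\rho:=\rho_v>0$ and that $z$ satisfies \eqref{eq:star}. Write $L_j=L^v_j$ and $S_v=\{s\in S\mid s\ge v\}$.

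\begin{lemma}\label{lem:round}
For every $c\ge0$ with $c\tr v=0$, there is $s\in S_v$ with $c\tr s\le\theta\,c\tr z$.
\end{lemma}

\begin{proof}
\textit{Step 1: a partial solution for each star.} Let $u_j=\gamma_{L_j,\rho}(z,z_j)$ and $U=\{j\mid v_j=0,\ u_j>0\}$, so that $\sum_{j\in U}u_j\ge1$. For $j\in U$, let $(u_j,t_j)$ be optimal in \eqref{eq:gamma}, and put
\[
p_j=\max\{u_j,t_j\},\qquad w_j=u_j/p_j\in(0,1].
\]
Define $s^j\in[0,1]^n$ by $s^j_j=t_j/p_j$, by $s^j_i=\min\{z_i,p_j\}/p_j$ for $i\to j$, and by $s^j_i=0$ otherwise. The function $L_j$ depends only on the variables $i$ with $i\to j$. The definition of $s^j$ and Lemma~\ref{lem:point} give
\begin{equation}\label{eq:partial}
p_js^j\le z,\qquad s^j_jL_j(s^j)\ge\rho w_j .
\end{equation}
If $w_j<1$, then $p_j=t_j\le z_j<1/\theta\le1/2$. Hence
\begin{equation}\label{eq:half}
w_j<1\quad\Longrightarrow\quad u_j\le w_j/2 .
\end{equation}

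\textit{Step 2: prices.} Let $\kappa_j=2$ if $j$ is a head and $\kappa_j=1$ otherwise. For $j\in U$ define
\[
\pi_j=\frac1{w_j}\Bigl(\kappa_jc_js^j_j+\sum_{i:\,i\to j}c_is^j_i\Bigr).
\]
We claim that
\begin{equation}\label{eq:budget}
\sum_{j\in U}u_j\pi_j\le\sum_{j\in U}\Bigl(\kappa_jc_jz_j+\sum_{i:\,i\to j}c_iz_i\Bigr)\le\theta\,c\tr z .
\end{equation}
The first inequality follows from \eqref{eq:partial}. For the second, we count the copies of $c_iz_i$. A head has at most two copies more than its out-degree. If $i$ is not a head, it has one copy for each arc from $i$ into $U$, and one more if $i\in U$. In the latter case the constant function $L_i$ is positive. Then $z_i$ occurs in a linear term or in a product $z_iz_j$ with $v_j=1$, and this term has not been counted. In all cases there are at most $\theta$ copies.

\textit{Step 3: selecting stars.} Relabel the variables so that $U=\{1,\dots,|U|\}$ and $\pi_1\le\pi_2\le\cdots$. Since $w_j\ge u_j$, there is a smallest $e$ with $T:=\sum_{j\le e}w_j\ge1$, and $T<2$. For $j<e$ we have $w_j<1$, so $u_j\le w_j/T$ by \eqref{eq:half}. Therefore
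\begin{equation}\label{eq:greedy}
\sum_{j\le e}\frac{w_j}{T}\pi_j=\pi_e-\sum_{j<e}\frac{w_j}T(\pi_e-\pi_j)\le\pi_e-\sum_{j<e}u_j(\pi_e-\pi_j)\le\sum_{j\in U}u_j\pi_j .
\end{equation}
The last step uses $\sum_{j\in U}u_j\ge1$ and $\pi_j\ge\pi_e\ge0$ for $j\ge e$.

\textit{Step 4: removing the excess.} For $j\le e$, obtain $\check s^j$ from $s^j$ as follows. If $j$ is a head, divide every coordinate except the $j$th by $T$. Otherwise divide the $j$th coordinate by $T$. The constant term of $L_j$ is nonnegative and $1\le T<2$, so
\[
\check s^j_jL_j(\check s^j)\ge\rho\,\frac{w_j}T,\qquad c\tr\check s^j\le\frac{w_j}T\,\pi_j .
\]
Let $s=\max\{v,\check s^1,\dots,\check s^e\}$. By \eqref{eq:identity} and monotonicity, $f(s)\ge f(v)+\rho\sum_{j\le e}w_j/T=d$, so $s\in S_v$. By \eqref{eq:greedy} and \eqref{eq:budget}, $c\tr s\le\sum_{j\le e}c\tr\check s^j\le\theta\,c\tr z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strength}]
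By Lemma~\ref{lem:round}, the closed convex set $\conv(S_v)+\R^n_+$ is nonempty. If it did not contain $\bar z$, some $c\ge0$ would satisfy $c\tr\bar z<c\tr s$ for all $s\in S_v$. Where $v_i=1$ we have $\bar z_i=s_i=1$, so we may set $c_i=0$. Then $c\tr\bar z=\theta c\tr z$, which contradicts Lemma~\ref{lem:round}.

Hence $z^0\le\bar z$ for some $z^0\in\conv(S)$. Choose $\epsilon_i\in[0,1]$ with $\bar z_i=z^0_i+\epsilon_i(1-z^0_i)$. The affine map $s_i\mapsto s_i+\epsilon_i(1-s_i)$ sends $S$ into $S$ and $z^0$ to $\bar z$. Thus $\bar z\in\conv(S)$. The remaining claims follow because $\bar z\le\theta z$, with equality when $\theta z$ lies in the box.
\end{proof}

\section{Proof of Proposition~\ref{prop:compact}}

We combine variable splitting \cite{GK} with disjunctive programming \cite{Balas} over the paths of a dynamic program \cite{MRC}. Write
\[
f=\sum_ia_ix_i+\sum_{j=1}^{n'}y_jL_j(x),\qquad L_j(x)=b_j+\sum_iQ_{ij}x_i .
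\]
Give each occurrence of $x_i$ its own copy $X_{ij}$, where $j=0$ stands for the linear term. The functions $g_0=\sum_ia_iX_{i0}$ and $g_j=y_jL_j(X_{\cdot j})$ then depend on disjoint blocks of variables. Let $\hat S$ be the set of points of the unit box with $\sum_{j\ge0}g_j\ge d$. Let $K$ consist of the points $(x,y)$ of the unit box for which the choice $X_{ij}=x_i$ gives a point of $\conv(\hat S)$. Clearly $\conv(S)\subseteq K$.

\textit{Containment in $R$.} Let $v=(v^x,v^y)$ be binary with $\rho=\rho_v>0$, and put $\ell_i(X)=a_iX_{i0}+\sum_jQ_{ij}v^y_jX_{ij}$. Bounding term by term shows that, on the box,
\[
\sum_{j\ge0}g_j\le f(v)+\sum_{j:\,v^y_j=0}g_j+\sum_{i:\,v^x_i=0}\ell_i(X).
\]
By the subadditivity of $\min\{1,\delta_+/\rho\}$ and Proposition~\ref{prop:env}, the convex inequality
\[
\sum_{j:\,v^y_j=0}\gamma_{L_j,\rho}(X_{\cdot j},y_j)+\sum_{i:\,v^x_i=0}\min\{1,\ell_i(X)/\rho\}\ge1
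\]
holds on $\hat S$, and hence on $\conv(\hat S)$. For $X_{ij}=x_i$ it is \eqref{eq:star}.

\textit{Size.} An extreme point of $\conv(\hat S)$ cannot have fractional coordinates in two different blocks. Indeed, $\sum_jg_j$ is jointly affine in two such coordinates, so they could be moved in both directions along a line on which the sum is constant. At an extreme point, at most one value $g_j$ is therefore fractional, and $\sum_j\lfloor g_j\rfloor\ge d$.

Let $T_{j,w}$ be the set of points in the unit box of block $j$ with $g_j\ge w$. We have shown that $\conv(\hat S)$ is the convex hull of the union of the products $\prod_jT_{j,w_j}$, taken over nonnegative integer vectors $(w_j)$ with sum $d$. These vectors are the source--sink paths of a layered network whose nodes record partial sums. The network has $O(Nd^2)$ arcs.

Send one unit of flow through this network, and let $\nu_{j,w}$ be the total flow on the arcs of layer $j$ with increment $w$. Require block $j$ to equal $\sum_w\zeta_{j,w}$, where $\zeta_{j,w}\in\nu_{j,w}T_{j,w}$. For $j\ge1$, the condition $(X,y)\in\nu T_{j,w}$ reads
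\[
0\le X_i\le\nu,\qquad 0\le y\le\nu,\qquad y\Bigl(b_j\nu+\sum_iQ_{ij}X_i\Bigr)\ge w\nu^2 ,
\]
which uses one rotated cone. For $j=0$ the condition is linear. The formulation is convex and contains each product. Conversely, decomposing the flow into paths writes every feasible point as a convex combination of points of the products. Hence it describes $\conv(\hat S)$, and its size is $O(kNd^2)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:p4}

Notation in this section is local. We use one external result, the factorization theorem for semidefinite formulations.

\begin{lemma}[\cite{GPT,BPZ}]\label{lem:factor}
Let $K$ have a semidefinite formulation of size $r_0$. Let $\xi_\sigma$ be finitely many points of $K$, and let $g_H$ be finitely many affine functions that are nonnegative on $K$. Then there are positive semidefinite matrices $A_\sigma$ and $B_H$ of order $r_0+1$ with $g_H(\xi_\sigma)=\Tr(A_\sigma B_H)$.
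\end{lemma}

Put $\eta=\varepsilon/4$ and fix a prime $q\ge k$. Let $\tau$ be an integer that is sufficiently large in terms of $k$, $q$ and $\varepsilon$, and set
\[
s=q^{8\tau},\qquad m=q^{12\tau},\qquad D=5\tau,\qquad V=\F_q^{3000\tau^2},\qquad \mathcal E=V\times V .
\]
The variables are $x_e$ for $e\in\mathcal E$ and $y_{i,w}$ for $(i,w)\in[k]\times V$. For $e=(u,v)$ write $y(e)=\sum_{i=1}^ky_{i,u+iv}$. Our set is
\[
S=\Bigl\{(x,y)\in[0,1]^N\Bigm|\sum_{e\in\mathcal E}x_e\,y(e)\ge km\Bigr\},\qquad N=|V|^2+k|V| .
\]
Each $x_e$ occurs in exactly $k$ terms, all with coefficient $1$, and $km\le N$.

\paragraph{A family of feasible points.}
We need a subspace-evasive set, in the spirit of \cite{PR}.

\begin{lemma}\label{lem:pattern}
There is a set $P$ of $m$ pairs of vectors of $\F_q^{8\tau}$ such that the vectors in any $D$ distinct pairs of $P$ span a space of dimension greater than $\tau$.
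\end{lemma}

\begin{proof}
Choose $P$ uniformly among the $m$-subsets of the $s^2$ pairs. There are at most $q^{8\tau^2}$ subspaces $U$ of dimension $\tau$. Each $U\times U$ has at most $q^{2\tau D}=q^{10\tau^2}$ subsets of size $D$. Each such subset lies in $P$ with probability at most $(m/s^2)^D=q^{-20\tau^2}$. The product of these three numbers is less than $1$.
\end{proof}

Fix such a set $P$. Let $\sigma:\F_q^{8\tau}\to V$ be a uniformly random injective linear map, and let $P_\sigma\subseteq\mathcal E$ be the image of $P$. Define the binary point $\xi_\sigma$ by letting $x$ be the indicator vector of $P_\sigma$, and setting $y_{i,w}=1$ exactly when $w$ is in the image of $\sigma$. Then $y(e)=k$ for all $e\in P_\sigma$, so $\xi_\sigma\in S$.

For every $T\subseteq\mathcal E$ we have
\begin{equation}\label{eq:spread}
\Pr_\sigma\bigl[\,|T\cap P_\sigma|\ge D\,\bigr]\le|T|^D\,(s/|V|)^\tau .
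\end{equation}
To see this, consider a $D$-subset of $T$ that lies in some $P_\sigma$. By Lemma~\ref{lem:pattern}, its pairs contain $\tau$ linearly independent vectors. The image of $\sigma$ is a uniformly random subspace with $s$ elements. It contains these vectors with probability $\prod_{i=0}^{\tau-1}\frac{s-q^i}{|V|-q^i}\le(s/|V|)^\tau$. A union bound gives \eqref{eq:spread}.

\paragraph{A family of objectives.}
Let $H\in\{0,1\}^{\mathcal E}$ be independent of $\sigma$ and have independent coordinates with $\Pr[H_e=1]=p:=1/s$. Define the nonnegative objective
\[
c_H(x,y)=\frac1m\sum_{e\in\mathcal E}\bigl(k-(k-1)H_e\bigr)x_e+\frac{\eta}{ks}\sum_{i,w}y_{i,w}.
\]
Call $H$ \textit{good} if $c_H\ge(1-\eta)k$ on $S$.

\begin{lemma}\label{lem:good}
The vector $H$ is good with probability at least $1-2^{-s}$.
\end{lemma}

\begin{proof}
Let $\kappa=\lceil k^2s/\eta\rceil$ and $g=\lceil\eta m\rceil$. Fix a binary $y$ with at most $\kappa$ ones. For distinct $i,i'\in[k]$, the vectors $u+iv$ and $u+i'v$ determine $(u,v)$. Hence at most $\kappa^2$ elements $e$ have $y(e)\ge2$. The probability that at least $g$ of them have $H_e=1$ is at most
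\[
\binom{\kappa^2}{g}p^g\le(3\kappa^2p/g)^g\le2^{-g},
\]
because $\kappa^2p=O(s)$ and $g\ge\eta s^{3/2}$. There are at most $(k|V|+1)^\kappa=2^{O(s\tau^2)}$ choices of $y$. So, with probability at least $1-2^{-s}$, all of them satisfy
\begin{equation}\label{eq:sound}
\sum_{e\in\mathcal E}H_e\,(y(e)-1)_+\le\eta km .
\end{equation}
The left side is convex in $y$, and the polytope $\{0\le y\le\mathbf 1,\ \sum y_{i,w}\le\kappa\}$ has binary vertices. Thus \eqref{eq:sound} then holds on this whole polytope.

Assume this event and let $(x,y)\in S$. If $\sum y_{i,w}>\kappa$, then $c_H(x,y)\ge k$. Otherwise, sum the inequalities
\[
x_e\,y(e)\le\bigl(k-(k-1)H_e\bigr)x_e+H_e\,(y(e)-1)_+
\]
over $e$ and use \eqref{eq:sound}. This gives $km\le m\,c_H(x,y)+\eta km$.
\end{proof}

\paragraph{The factorization.}
Let $K\supseteq S$ have ratio at most $(1-4\eta)k$. Suppose, for a contradiction, that $K$ has a semidefinite formulation of size less than $r:=q^{900\tau^3}$. For good $H$ we have $c_H\ge\frac{1-\eta}{1-4\eta}\ge1+3\eta$ on $K$. For all $\sigma$ and $H$ define
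\[
M(\sigma,H)=c_H(\xi_\sigma)-1-3\eta=(k-1)\Bigl(1-\frac1m\sum_{e\in P_\sigma}H_e\Bigr)-2\eta ,
\]
and note that $|M|\le k$. Lemma~\ref{lem:factor} gives positive semidefinite matrices of order at most $r$ with $M(\sigma,H)=\Tr(A_\sigma B_H)$ for all $\sigma$ and all good $H$. Set $B_H=0$ if $H$ is not good. We rescale the factors, in a variant of \cite{BDP}.

\begin{lemma}\label{lem:scale}
We may assume that $\E_\sigma A_\sigma\preceq I$, that $A_\sigma\preceq rI$ for all $\sigma$, and that $\Tr B_H\le2k$ for all $H$.
\end{lemma}

\begin{proof}
Let $\bar A=\E_\sigma A_\sigma$. Every $A_\sigma$ vanishes on the kernel of $\bar A$. After compressing all matrices to the range of $\bar A$, we may assume that $\bar A\succ0$. Choose $A^*\in\conv\{A_\sigma\}$ maximizing $\log\det(\bar A+A^*)$, and put $G=\bar A+A^*$. First-order optimality gives $\Tr(G^{-1}A_\sigma)\le\Tr(G^{-1}A^*)\le r$.

Replace $A_\sigma$ by $G^{-1/2}A_\sigma G^{-1/2}$ and $B_H$ by $G^{1/2}B_HG^{1/2}$. Now $\bar A+A^*=I$ and $\Tr A_\sigma\le r$, which gives the first two claims. Also $\Tr B_H=\Tr(\bar AB_H)+\Tr(A^*B_H)\le2k$.
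\end{proof}

\paragraph{A test function.}
For $T\subseteq\mathcal E$ let $\chi_T(H)=\prod_{e\in T}(H_e-p)/\sqrt{p(1-p)}$. These functions form an orthonormal basis. Each factor has absolute value at most $\omega:=\sqrt{s-1}$, and it equals $\omega$ when $H_e=1$. Define
\[
\Lambda_\sigma=\sum_{T\subseteq P_\sigma,\ |T|\le2D}\omega^{|T|}\chi_T,\qquad \Gamma=(ms)^{2D}=q^{200\tau^2}.
\]
Then $|\Lambda_\sigma|\le(1+m\omega^2)^{2D}\le\Gamma$.

Let $H^\sigma$ be obtained from $H$ by setting all coordinates in $P_\sigma$ to $1$. If a function $g(H)$ has degree at most $2D$ in the coordinates of $P_\sigma$, and any degree in the others, then
\begin{equation}\label{eq:plant}
\E_H[\Lambda_\sigma(H)\,g(H)]=\E_H[g(H^\sigma)] .
\end{equation}
Indeed, let $g=\chi_T$ with $|T\cap P_\sigma|\le2D$. Both sides equal $\omega^{|T|}$ if $T\subseteq P_\sigma$, and both vanish otherwise.

Now define the symmetric matrices
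\[
F(H)=\E_\sigma[\Lambda_\sigma(H)A_\sigma],\qquad W(H)=\bigl(I-F(H)/\Gamma\bigr)^{\Gamma^2},
\]
and put $Z=\E_H\Tr(W^2)$ and $\delta=\eta/(4k)$. By Lemma~\ref{lem:scale}, $-\Gamma I\preceq F\preceq\Gamma I$. The entries of $F$ have degree at most $2D$ in $H$. Those of $W$ therefore have degree at most $2D\Gamma^2\le q^{401\tau^2}$. We bound $\E_H\Tr(FW^2)$ in two incompatible ways.

\begin{lemma}\label{lem:neg}
$\E_H\Tr(FW^2)<-\delta Z$.
\end{lemma}

\begin{proof}
The function $M(\sigma,\cdot)$ has degree one, and $M(\sigma,H^\sigma)=-2\eta$. By \eqref{eq:plant} and Lemma~\ref{lem:good},
\[
\E_H\Tr(FB_H)=\E_\sigma\E_H\bigl[\Lambda_\sigma M\,\mathbf 1_{H\text{ good}}\bigr]\le-2\eta+k\Gamma2^{-s}\le-\eta .
\]
Let $\nu(H)=(-\lambda_{\min}(F(H)))_+$. Since $\Tr(FB_H)\ge-2k\,\nu(H)$, we obtain $\E_H\nu\ge2\delta$.

Put $\ell=2\Gamma^2$. An eigenvalue $\lambda$ of $F$ contributes $(\lambda+\delta)(1-\lambda/\Gamma)^\ell$ to $\Tr((F+\delta I)W^2)$. If $\lambda\ge-\delta$, this contribution is at most $2\Gamma(1+\delta/\Gamma)^\ell$. The eigenvalues below $-\delta$ contribute at most $-(\nu-\delta)_+(1+\nu/\Gamma)^\ell$ in total. The function $\nu\mapsto(\nu-\delta)_+(1+\nu/\Gamma)^\ell$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality therefore gives
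\[
\E_H\Tr\bigl((F+\delta I)W^2\bigr)\le2r\Gamma\,(1+\delta/\Gamma)^\ell-\delta\,(1+2\delta/\Gamma)^\ell .
\]
The right side is negative for large $\tau$, because
\[
\Bigl(\frac{1+2\delta/\Gamma}{1+\delta/\Gamma}\Bigr)^{\ell}\ge\Bigl(1+\frac{\delta}{2\Gamma}\Bigr)^{2\Gamma^2}\ge(1+\delta)^\Gamma>\frac{2r\Gamma}{\delta}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pos}
$\E_H\Tr(FW^2)\ge-3\Gamma q^{-45\tau^3}Z$.
\end{lemma}

\begin{proof}
We use the Frobenius norm and inner product. Expand $W=\sum_T\widehat W_T\chi_T$, so that $Z=\sum_T\|\widehat W_T\|^2$. Put
\[
X_\sigma=A_\sigma^{1/2}W,\qquad Y_\sigma=A_\sigma^{1/2}\sum_{T:\,|T\cap P_\sigma|\ge D}\widehat W_T\chi_T .
\]
By Lemma~\ref{lem:scale}, $\E_{\sigma,H}\|X_\sigma\|^2\le Z$. Only sets with $|T|\le q^{401\tau^2}$ occur in $W$. For these sets, the right side of \eqref{eq:spread} is at most
\[
q^{2005\tau^3+8\tau^2-3000\tau^3}\le q^{-990\tau^3}.
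\]
Hence Lemma~\ref{lem:scale} and orthonormality give
\[
\E_{\sigma,H}\|Y_\sigma\|^2\le r\sum_T\|\widehat W_T\|^2\,\Pr_\sigma\bigl[\,|T\cap P_\sigma|\ge D\,\bigr]\le q^{-90\tau^3}Z .
\]
Since $\Tr(A_\sigma W^2)=\|X_\sigma\|^2$, we can write
\[
\E_H\Tr(FW^2)=\E_{\sigma,H}\bigl[\Lambda_\sigma\|X_\sigma-Y_\sigma\|^2\bigr]+\E_{\sigma,H}\bigl[\Lambda_\sigma\bigl(2\langle X_\sigma,Y_\sigma\rangle-\|Y_\sigma\|^2\bigr)\bigr].
\]
For fixed $\sigma$, the function $\|X_\sigma-Y_\sigma\|^2$ is nonnegative and has degree at most $2D$ in the coordinates of $P_\sigma$. By \eqref{eq:plant}, the first term is nonnegative. By $|\Lambda_\sigma|\le\Gamma$ and the Cauchy--Schwarz inequality, the second term is at least $-\Gamma\,(2q^{-45\tau^3}+q^{-90\tau^3})Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $\tau$ we have $3\Gamma q^{-45\tau^3}\le\delta$, so Lemmas~\ref{lem:neg} and~\ref{lem:pos} contradict each other. Every semidefinite formulation of $K$ therefore has size at least $q^{900\tau^3}$. Since $q^{6000\tau^2}\le N\le q^{6001\tau^2}$, this size is at least $N^{\tau/7}$, and $\tau=\Theta(\sqrt{\log N})$.
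\end{proof}

\end{document}
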